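# Testing for Shared Representations: Sharp Rates and the Reach of the Many-Client Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for collaborative learning presuppose that the clients share a subspace of known dimension $k$. Niu, Su, Xu and Yang (2024) showed that, with $M$ clients and $N$ samples in $\mathbb R^d$, a well-represented subspace can be estimated at the optimal rate $\sqrt{dk/N}+k\sqrt{Md}/N$. We determine how much of their lower bound remains when the goal is only to decide whether such a subspace exists. The first term disappears, and the second survives up to a factor of exactly $\log^2 k$.

Specifically, for equal local sample sizes the minimax separation for this test is $\min\{1,k\sqrt{Md}/(N\log^2 2k)\}$, up to constants. We also find it for every partition of the data in which no client holds more than a $c/k$ fraction. For estimating the dimension, we compute the limiting minimax risk exactly. It is a staircase of Chebyshev values that divides the known impossibility region into infinitely many phases. The lower bounds hold for standard Gaussian covariates. The matching procedures run in polynomial time and need only second moments.

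## 1 Introduction

Federated and multi-task methods pool small datasets on the premise that they have a low-dimensional feature space in common. The theory usually takes both the premise and the dimension as given. A practitioner must check them on the same small datasets.

Suppose client $i\in[M]$ holds $n_i$ samples $(x_{ij},y_{ij})\in\mathbb R^d\times\mathbb R$. Put $N=\sum_i n_i$ and $c_i=\mathbb E[y_{ij}x_{ij}]$. In a linear model with covariance $\Gamma_i$ and coefficient $\theta_i$, we have $c_i=\Gamma_i\theta_i$. Niu et al. (2024) assume that every $c_i$ lies in the range of one orthonormal $d\times k$ matrix $B^\star$. Equivalently, the matrix
$$
D=\frac1N\sum_{i=1}^M n_ic_ic_i^\top
$$
has rank at most $k$. Its nonzero eigenvalues are those of their client diversity matrix. In the *well-represented* case these eigenvalues are all of order $1/k$. They prove that the optimal principal angle error is then, up to logarithms,
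$$
\sqrt{dk/N}+k\Delta,\qquad\text{where }\Delta=\sqrt{Md}/N. \tag{1}
$$
The second term was new in their work. We call it the *many-client penalty*.

Their lower bound concerns the recovery of a high-dimensional object, so it leaves room for more modest goals. For example, their healthcare study supports the premise by plotting the spectrum of the local regression coefficients, and such a diagnostic need not recover $B^\star$. When the representation cannot be learned, can one still tell that it exists, and how large it is?

| Task | Previously | This work |
|---|---|---|
| Estimate $B^\star$ | rate (1) | |
| Test whether $B^\star$ exists | existence assumed | separation $\Theta(\min\{1,k\Delta/\log^2 2k\})$ |
| Recover the dimension exactly | known, or $n\gtrsim d$ | smallest nonzero eigenvalue $\gtrsim\Delta$, any $n\ge2$ |
| Approximate the dimension below that threshold | | exact limiting risk (4) |

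*Table 1: Results for equal local sample sizes $n_i\equiv n$.*

### 1.1 Main Results

We measure the failure of the premise by $\mathcal E_k$, the signal left outside the best $k$-dimensional subspace. Order the clients so that $n_1\ge\dots\ge n_M$, and suppose $d\ge Ck$ and $n_1\le N/(Ck)$. Theorems 4.2 and 5.1 show that the smallest detectable value of $\mathcal E_k$ is, up to constants,
$$
\psi_k=\min_{0\le m\le M}\bigg\{\frac{k\sqrt{md}}{N\log^2(2k)}+\frac1N\sum_{i>m}n_i\bigg\}. \tag{2}
$$
For equal sizes the expression in braces is concave in $m$, so $\psi_k=\min\{1,k\Delta/\log^2(2k)\}$. Below this level, exact sharing cannot be distinguished from a population in which every $k$-dimensional subspace misses 99% of the signal.

To compare with the phase diagram of Niu et al., we use their scaling, with all quantities rounded up:
$$
n_i\equiv k^\beta,\qquad M=k^{\gamma+1},\qquad d=k^{\delta+1},\qquad \chi:=\frac{\delta+2-2\beta-\gamma}{2}. \tag{3}
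$$
Here $\beta,\gamma,\delta>0$ are fixed, and $k\Delta\asymp k^\chi$. There are three consequences.

1. **The penalty obstructs testing.** Testing at vanishing separation is possible if and only if $\chi\le0$. It is therefore impossible throughout their Region III, where learning fails only because of the penalty.

2. **The parameter count does not.** In the part of their Region I with $\chi<0$, the subspace cannot be learned, yet its existence can be tested and its dimension recovered exactly. An example is $(\beta,\gamma,\delta)=(5/2,1/4,3)$, where $N\ll d$.

3. **The impossible side has infinitely many phases.** Suppose $\chi>0$, $1/\chi$ is not an integer, and the nonzero eigenvalues lie in $[1/(\kappa k),1/k]$. The minimax error for the dimension, divided by $k$, converges to
$$
\frac{1}{1+T_L\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad L=\lfloor 1/\chi\rfloor, \tag{4}
$$
where $T_L$ is the Chebyshev polynomial. For $\kappa=3$ the successive steps are $1/2,\,1/3,\,1/8,\,1/27,\dots$

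### 1.2 Algorithmic and Analytical Innovations

Niu et al. take singular vectors of an asymmetric matrix $Z$ built from two independent local averages per client. We use its complex eigenvalues. The characteristic polynomial of $Z$ is exactly unbiased for that of $D$, and we bound the variance of their ratio by counting minors. This gives spectral moments of all orders with dimension-free error. Large eigenvalues need not be removed first, and the noise covariances need not be estimated.

For the lower bounds, we draw the spectrum from two laws with matching moments and exchange the eigenvalues one at a time. Each exchange reduces to a rank-one regression problem, whose likelihood is a power series in that eigenvalue with orthogonal coefficients. Capping the signal given to each client yields the dependence on the partition in (2).

### 1.3 Notation and Organization

We write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $D$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\delta_x$ for a point mass. Throughout, $1\le k<d$. Constants are not optimized.

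Sections 2 and 3 cover earlier work and the model. Sections 4 and 5 state the testing bounds, and Section 6 treats the dimension. Sections 7 and 8 contain the proofs, with two lemmas deferred to the appendix.

## 2 Related Work

**Statistical Rates for Shared Representations.** Niu et al. (2024) sharpened the bounds of Tripuraneni et al. (2021) to obtain (1). Cai et al. (2026) removed the remaining condition number in several models when local samples are sufficiently large. These works assume exact sharing and known $k$. Tian et al. (2025) estimate $k$ by thresholding the singular values of local estimates, with $n\gtrsim d$. To our knowledge, no minimax rate for testing the sharing assumption was known.

**Spectral Functionals.** The closest work is Thépaut and Verzelen (2024). They estimate Schatten norms, effective ranks and singular values of a matrix in i.i.d. noise of known variance, and they obtain logarithmic gains by polynomial approximation. Our lower bound follows their strategy of placing moment-matched priors on the singular values. We treat a composite rank hypothesis, regression data, unknown client-specific noise covariances and unequal sample sizes.

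Kong and Valiant (2017, 2018) showed that spectra and explained variance can be estimated before the underlying parameter can. Onatski et al. (2014) studied log-determinant tests for a fixed number of weak spikes. Moment matching goes back to Lepski et al. (1999) and Cai and Low (2011). Our Chebyshev constructions are modeled on those of Wu and Yang (2019) for support size. Carpentier and Verzelen (2019) solved the vector analogue of our problem, testing sparsity.

**Asymmetric Matrices.** Eigenvalues of asymmetrized data matrices have been used to locate spikes above the noise level (Chen et al., 2021; Bordenave et al., 2023; Bao et al., 2025). Expanding a characteristic polynomial in orthogonal minors is the method of Bordenave et al. (2022). We apply it around a signal of arbitrary rank, to study eigenvalues below the noise level.

## 3 Model and Assumptions

**Assumption 3.1 (Second moments).** All samples are independent, and $n_1\ge\dots\ge n_M\ge2$. For all $i,j$, we have $\mathbb E[y_{ij}x_{ij}]=c_i$ and $\operatorname{Cov}(y_{ij}x_{ij})\preceq\nu I_d$, where $\nu\ge3$ is a known constant.

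**Assumption 3.2 (Normalization).** $\|c_i\|\le1$ for all $i$.

Let $\mathcal P$ be the class of laws satisfying both assumptions. After rescaling, it contains the sub-gaussian linear model of Niu et al., and their nonlinear models whenever the responses have bounded fourth moments. It imposes no low-rank structure.

The lower bounds use the subclass $\mathcal G$ of Gaussian linear models with standardized responses:
$$
x_{ij}\sim N(0,I_d),\qquad y_{ij}=x_{ij}^\top\theta_i+\xi_{ij},\qquad \xi_{ij}\sim N(0,2-\|\theta_i\|^2),\qquad\|\theta_i\|\le1,
$$
with noise independent of the covariates. Here $c_i=\theta_i$ and $\operatorname{Cov}(y_{ij}x_{ij})=2I+\theta_i\theta_i^\top\preceq3I$.

**Definition 3.1 (Unshared signal).**
$$
\mathcal E_k=\min_{B^\top B=I_k}\ \frac1N\sum_i n_i\|c_i-BB^\top c_i\|^2=\sum_{j>k}\lambda_j.
$$

Thus $\mathcal E_k\in[0,1]$, and it vanishes exactly when a shared $k$-dimensional representation exists. In $\mathcal G$, it is the average excess prediction risk of the best such representation.

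## 4 Test and Separation Upper Bound

### 4.1 Our Test

Let $\bar z_i$ be the average of $y_{ij}x_{ij}$ over the first $\lfloor n_i/2\rfloor$ samples, and let $\tilde z_i$ be the average over the rest. Up to normalization, the matrix of Niu et al. is
$$
Z=\frac1N\sum_i n_i\bar z_i\tilde z_i^\top .
$$
Noise inflates its singular values by an amount that depends on the unknown covariances. Traces of rational functions of $Z$ behave better. For $t>0$, define
$$
U=D(D+tI)^{-1},\qquad\widehat U=Z(Z+tI)^{-1},
$$
with $\widehat U=0$ if the inverse does not exist.

**Theorem 4.1.** *Let $C_0=64\cdot10^4$ and $t>0$. Under Assumption 3.1, with probability at least $1-C_0\nu\Delta/t$,*
$$
|\operatorname{tr}\widehat U^\ell-\operatorname{tr}U^\ell|\le4^\ell/100\qquad\text{for all }\ell\ge1. \tag{5}
$$

The rank of $D$ is the number of nonzero eigenvalues of $U$. We approximate this count from below using the polynomial
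$$
p_L(u)=1-\frac{(1-u)\,(1-T_L(1-2u))}{2L^2u}.
$$
Take $t=20C_0\nu\Delta$ and $L=\max\{1,\lfloor\log k/(4\log35)\rfloor\}$. The *basic test* rejects when
$$
\operatorname{tr}(2\widehat U-\widehat U^2)>k+\tfrac14\qquad\text{or}\qquad\operatorname{tr}p_L(\widehat U)>k+k^{1/4}. \tag{6}
$$
The first statistic detects one large extra eigenvalue, and the second detects many small ones. Our final test applies the basic test to the $m$ largest clients, where $m$ minimizes (2). If $m=0$, it accepts.

### 4.2 Separation Upper Bound

**Theorem 4.2.** *There is an absolute constant $C$ such that, under every law in $\mathcal P$:*

- *if $\operatorname{rank}D\le k$, the test accepts with probability at least $0.95$;*
- *if $\mathcal E_k\ge C\nu\psi_k$, the test rejects with probability at least $0.95$.*

No condition is placed on the spectrum. The clients send only the two averages already used to estimate $B^\star$.

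## 5 Minimax Lower Bound

**Theorem 5.1.** *For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. Suppose $d\ge Ck$ and $n_1\le N/(Ck)$. Define*
$$
H_0=\{P\in\mathcal G:\operatorname{rank}D\le k\},\qquad H_1=\{P\in\mathcal G:\ \mathcal E_k\ge c\psi_k,\ \ \mathcal E_k\ge(1-\eta)\operatorname{tr}D\}.
$$
*Then every test based on the full data satisfies*
$$
\sup_{P\in H_0}P(\text{reject})+\sup_{P\in H_1}P(\text{accept})\ge1-\eta .
$$

Together, Theorems 4.2 and 5.1 identify $\psi_k$ as the minimax separation over both $\mathcal G$ and $\mathcal P$. The difficulty persists for well-represented nulls.

**Corollary 5.1.** *Assume (3) with $\chi>0$, and fix $\eta\in(0,1)$. For all large $k$ we have $\psi_k=1$, and Theorem 5.1 holds even if $H_0$ is restricted to laws whose nonzero eigenvalues lie in $[c'/k,C'/k]$. The constants $c',C'>0$ depend only on $\eta$ and $\chi$.*

## 6 Applications

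### 6.1 Recovering the Dimension

The estimator of Niu et al. takes $k$ as an input. The eigenvalues of the same matrix can supply it.

**Proposition 6.1.** *Under Assumption 3.1, suppose every nonzero eigenvalue of $D$ is at least $\lambda>0$. With probability at least $1-1536\,\nu\Delta/\lambda$, exactly $\operatorname{rank}D$ eigenvalues of $Z$ have modulus above $\lambda/4$.*

One may take $\lambda$ to be a large multiple of $\nu\Delta$, so the spectrum need not be known. The order $\Delta$ is necessary. For equal sizes and $\Delta\le1$, Lemma 8.2 with $K=1$ and $L=0$ puts rank zero and a mixture of rank-one models with eigenvalue $\lambda\le\Delta/4$ within total variation $4\lambda/\Delta$.

### 6.2 Approximating the Dimension

Fix $\kappa>1$. Let $\mathcal W_\kappa\subset\mathcal P$ consist of the laws with $\operatorname{rank}D\le k$ and all nonzero eigenvalues in $[1/(\kappa k),1/k]$. Define
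$$
\mathcal R_k=\inf_{\hat r}\sup_{P\in\mathcal W_\kappa}\frac{\mathbb E|\hat r-\operatorname{rank}D|}{k}.
$$

**Theorem 6.1.** *Assume (3) and let $k\to\infty$. If $\chi\le0$, then $\mathcal R_k\to0$. If $\chi>0$ and $1/\chi$ is not an integer, then $\mathcal R_k$ converges to the value (4). The same limits hold over $\mathcal W_\kappa\cap\mathcal G$.*

## 7 Proof of the Upper Bounds

We use two lemmas, proved in the appendix.

**Lemma 7.1.** *Let $\zeta\in\mathbb C$ be at distance at least $h>0$ from $\{0,\pm\sqrt{\lambda_1},\dots,\pm\sqrt{\lambda_d}\}$, and put*
$$
R(\zeta)=\frac{\det(\zeta^2I-Z)}{\det(\zeta^2I-D)}.
$$
*Then $\mathbb ER(\zeta)=1$. If $h^2\ge12\nu\Delta$, then $\mathbb E|R(\zeta)-1|^2\le12\nu\Delta/h^2$.*

**Lemma 7.2.** *We have $p_L(u)=\sum_{\ell=1}^Lp_{L,\ell}u^\ell$ with $\sum_\ell|p_{L,\ell}|4^\ell\le35^L$. For all $\lambda\ge0$,*
$$
\frac{\lambda}{\lambda+3t/L^2}\le p_L\Big(\frac{\lambda}{\lambda+t}\Big)\le1 .
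$$

**Proof of Theorem 4.1.** We may assume $t\ge C_0\nu\Delta$. The function
$$
\Phi(z)=\frac{\det(tI+(1-z)Z)}{\det(tI+(1-z)D)}
$$
is holomorphic on a neighborhood of the closed unit disc. For $|z|=1$ with $z\ne1$, it equals $R(\zeta)$ at $\zeta=\mathrm i\sqrt t\,(1-z)^{-1/2}$. Since $|1-z|\le2$ and $|\arg(1-z)|\le\pi/2$, we have $\operatorname{Im}\zeta\ge\sqrt t/2$. Lemma 7.1 gives $\mathbb E|\Phi(z)-1|^2\le48\nu\Delta/t$.

Write $\Phi(z)-1=\sum_{\ell\ge0}\phi_\ell z^\ell$. By Cauchy–Schwarz and Parseval,
$$
\mathbb E\sup_{|z|\le1/2}|\Phi(z)-1|^2\le\tfrac43\,\mathbb E\sum_\ell|\phi_\ell|^2\le64\nu\Delta/t .
$$
So with the stated probability, $|\Phi-1|\le1/100$ on $|z|\le1/2$. On this event $Z+tI$ is invertible, and $\log\Phi$ is holomorphic on that disc with modulus at most $1/50$. Near zero,
$$
\log\Phi(z)-\log\Phi(0)=\log\frac{\det(I-z\widehat U)}{\det(I-zU)}=-\sum_{\ell\ge1}\frac{z^\ell}{\ell}\big(\operatorname{tr}\widehat U^\ell-\operatorname{tr}U^\ell\big).
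$$
Cauchy's estimate bounds the $\ell$-th trace difference by $\ell2^\ell/50\le4^\ell/100$. ∎

**Proof of Theorem 4.2.** First consider the basic test on all clients. Work on the event (5), which has probability at least $0.95$. The two statistics in (6) differ from their values at $U$ by at most $0.24$ and $35^L/100\le k^{1/4}$, respectively. If $\operatorname{rank}D\le k$, both values at $U$ are at most $k$, so the test accepts.

Now suppose $\mathcal E_k\ge14kt/L^2$, and put $s=\lambda_{k+1}$. If $s\ge2\sqrt k\,t$, then
$$
\operatorname{tr}(2U-U^2)=\sum_j\Big(1-\frac{t^2}{(\lambda_j+t)^2}\Big)\ge(k+1)\Big(1-\frac1{4k}\Big)\ge k+\frac12,
$$
and the first statistic rejects.

Otherwise put $b=3t/L^2$, so that $s+b\le5\sqrt k\,t$. Lemma 7.2 and $L^2\le k^{1/4}$ give
$$
\operatorname{tr}p_L(U)\ge\sum_j\frac{\lambda_j}{\lambda_j+b}\ge\frac{ks+\mathcal E_k}{s+b}=k+\frac{\mathcal E_k-kb}{s+b}\ge k+\frac{11\sqrt k}{5L^2}>k+2k^{1/4},
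$$
and the second statistic rejects. Since $L\gtrsim\log(2k)$, the basic test rejects whenever $N\mathcal E_k\ge C\nu k\sqrt{Md}/\log^2(2k)$.

Finally, let $N'$ and $\mathcal E_k'$ refer to the first $m\ge1$ clients. The null hypothesis passes to this subset. By Definition 3.1 and $\|c_i\|\le1$,
$$
N\mathcal E_k\le N'\mathcal E_k'+\sum_{i>m}n_i .
$$
Applying the preceding result to these clients proves the theorem. If the minimizer is $m=0$, then $C\nu\psi_k>1$ and the alternative is empty. ∎

**Proof of Proposition 6.1.** We may assume $\lambda\ge1536\nu\Delta$. On the annulus $\sqrt\lambda/4\le|\zeta|\le3\sqrt\lambda/4$, Lemma 7.1 gives $\mathbb E|R-1|^2\le192\nu\Delta/\lambda$.

Each point of the circle $|\zeta|=\sqrt\lambda/2$ is the center of a disc contained in the annulus, with one eighth of its area. Since $|R-1|^2$ is subharmonic, its supremum on this circle has expectation at most $1536\nu\Delta/\lambda$. With the stated probability the supremum is below one. Rouché's theorem then shows that $Z$ and $D$ have equally many eigenvalues of modulus below $\lambda/4$, and none of modulus exactly $\lambda/4$. ∎

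**Proof of the upper bound in Theorem 6.1.** Fix an integer $L\ge0$ with $L\chi<1$, and put $T=T_L(\frac{\kappa+1}{\kappa-1})$. The polynomial
$$
q(x)=\frac{T-T_L\big(\frac{\kappa+1-2x}{\kappa-1}\big)}{T+1}
$$
vanishes at zero and maps $[1,\kappa]$ into $[1-\frac2{T+1},1]$.

Take $t=\Delta\log k$ and $u_0=1/(1+\kappa kt)$. The nonzero eigenvalues of $U/u_0$ lie in $[1,\kappa]$, so
$$
-\frac{2k}{T+1}\le\operatorname{tr}q(U/u_0)-\operatorname{rank}D\le0 .
$$
Let $\hat r$ be $\operatorname{tr}q(\widehat U/u_0)+k/(T+1)$, clipped to $[0,k]$. With probability $1-o(1)$, (5) bounds the error in the trace by $O(u_0^{-L})=O((1+k^\chi\log k)^L)=o(k)$. Hence $\limsup\mathcal R_k\le1/(T+1)$. If $\chi\le0$, this holds for every $L$, so $\mathcal R_k\to0$. ∎

## 8 Proof of the Lower Bounds

All the lower bounds use one family of priors. Fix an integer $K\le d/2$, weights $w_i\in(0,n_i]$, and a probability measure $\mu$ on $[0,\bar a]$. Independently draw:

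- $a_1,\dots,a_K$ i.i.d. from $\mu$;
- a uniformly random orthonormal frame $u_1,\dots,u_K$ in $\mathbb R^d$;
- i.i.d. uniform signs $v_{ir}$, for $i\in[M]$ and $r\in[K]$.

Set
$$
\theta_i=\sqrt{w_i/n_i}\,\sum_{r=1}^K\sqrt{a_r}\,v_{ir}u_r,\qquad S=\sum_ra_r .
$$
Generate the data as in $\mathcal G$, with noise variance $(2-\|\theta_i\|^2)_+$, and call the resulting mixture $P_\mu$. Since $\|\theta_i\|^2=Sw_i/n_i$, the sampled law belongs to $\mathcal G$ whenever $S\le1$.

**Lemma 8.1 (Spectrum).** *We always have $\operatorname{tr}D=S\|w\|_1/N$ and $\operatorname{rank}D\le\#\{r:a_r>0\}$. For $\epsilon\in(0,1)$, with probability at least $1-2\cdot9^K\exp(-c_0\epsilon^2\|w\|_1/\|w\|_\infty)$, the top $K$ eigenvalues of $D$ are within factors $1\pm\epsilon$ of the sorted values $a_r\|w\|_1/N$. Here $c_0>0$ is absolute.*

**Proof.** Let $v_i=(v_{ir})_{r\le K}$ and $V=\sum_iw_iv_iv_i^\top/\|w\|_1$. This matrix has unit diagonal. In the frame $(u_r)$,
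$$
D=\frac{\|w\|_1}{N}\operatorname{diag}(a)^{1/2}\,V\operatorname{diag}(a)^{1/2}.
$$
It remains to bound $\mathbb P(\|V-I\|>\epsilon)$. For a unit vector $x$, the variables $(v_i^\top x)^2-1$ are independent, centered and uniformly sub-exponential. Bernstein's inequality (Vershynin, 2018) gives
$$
\mathbb P\big(|x^\top(V-I)x|>\epsilon/2\big)\le2\exp(-c_0\epsilon^2\|w\|_1/\|w\|_\infty).
$$
A union bound over a $1/4$-net of size at most $9^K$ finishes the proof. ∎

**Lemma 8.2 (Total variation).** *Let $\rho=\frac14\min\{1,\sqrt d/\|w\|_2\}$ and $\bar a\le\rho$. Suppose $\mu_0,\mu_1$ on $[0,\bar a]$ have equal moments up to order $L\ge0$, and means at most $1/(2K)$. Then*
$$
\operatorname{TV}(P_{\mu_0},P_{\mu_1})\le K(\bar a/\rho)^{L+1}+Ke^{-1/(2K\bar a^2)}. \tag{7}
$$
*If $K\bar a\le1$, the condition on the means and the last term can be dropped. The first term can always be replaced by $K\bar a\|w\|_2/\sqrt d+K(\bar a/\rho)^2$.*

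**Proof.** Change the law of $a_r$ from $\mu_0$ to $\mu_1$ for one index $r$ at a time. By the triangle inequality, it suffices to bound the effect of one change.

Condition on $(a_l,u_l,v_{\cdot l})$ for all $l\ne r$. These variables have the same law before and after the change, so the total variation is at most the average conditional total variation. Let $S'=\sum_{l\ne r}a_l$. By Hoeffding's inequality, $\mathbb P(S'>1)\le e^{-1/(2K\bar a^2)}$, and this probability is zero if $K\bar a\le1$. From now on assume $S'\le1$.

Subtract the known components from $y_{ij}$ and divide by $s_i=(2-S'w_i/n_i)^{1/2}\ge1$. Dropping the index $r$, we obtain the equivalent observations
$$
y'_{ij}=\sqrt{ag_i}\;v_i\,u^\top x_{ij}+\sqrt{1-ag_i}\;\xi'_{ij},\qquad g_i=\frac{w_i}{n_is_i^2}\le\frac{w_i}{n_i}.
$$
Here $\xi'_{ij}$ is standard normal, and $u$ is uniform on the unit sphere of a known subspace of dimension $d'=d-K+1\ge d/2$.

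Let $\mathbb Q$ be the law under which all $(x_{ij},y'_{ij})$ are independent standard normal vectors. Let $\mathsf H_h$ be the orthonormal Hermite polynomials. By Mehler's formula, one sample has density
$$
\sum_{h\ge0}(\sqrt{ag_i}\,v_i)^h\,\mathsf H_h(u^\top x_{ij})\,\mathsf H_h(y'_{ij})
$$
relative to $\mathbb Q$. Multiply over the samples and average over $(u,v)$. The density given $a$ becomes $\sum_ha^{h/2}\Psi_h$, a series convergent in $L^2(\mathbb Q)$.

The functions $\Psi_h$ do not depend on $a$. They are orthogonal, because $\Psi_h$ has total Hermite degree $h$ in the responses. They vanish for odd $h$, by the symmetry $v\mapsto-v$.

Let $(u',v')$ be an independent copy of $(u,v)$. For standard normal $x$ we have $\mathbb E_x[\mathsf H_h(u^\top x)\mathsf H_h(u'^\top x)]=\langle u,u'\rangle^h$. Hence, for $0\le z<1$,
$$
\sum_hz^h\|\Psi_h\|_{L^2(\mathbb Q)}^2=\mathbb E\prod_i\big(1-zg_iv_iv_i'\langle u,u'\rangle\big)^{-n_i}. \tag{8}
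$$
For $|x|\le1/2$,
$$
\tfrac12\big[(1-x)^{-n}+(1+x)^{-n}\big]=(1-x^2)^{-n/2}\cosh(n\operatorname{artanh}x)\le e^{2n^2x^2}.
$$
The even moments of $\langle u,u'\rangle$ are at most those of $N(0,1/d')$, and $2\rho^2\|w\|_2^2\le d'/4$. Averaging (8) over the signs at $z=\rho$ therefore gives
$$
\sum_\ell\rho^{2\ell}\|\Psi_{2\ell}\|^2\le\mathbb E\exp\big(2\rho^2\|w\|_2^2\langle u,u'\rangle^2\big)\le\sqrt2 .
$$

The two conditional densities differ by $\sum_{\ell>L}\big(\int a^\ell\,d(\mu_1-\mu_0)\big)\Psi_{2\ell}$. The squared norm of this difference is at most
$$
\sum_{\ell>L}\bar a^{2\ell}\|\Psi_{2\ell}\|^2\le\sqrt2\,(\bar a/\rho)^{2L+2}.
$$
Total variation is at most half the $L^2(\mathbb Q)$ distance, which proves (7).

For the last claim, treat the term $\ell=1$ separately. The coefficient of $z^2$ in (8) is $\|\Psi_2\|^2=\sum_i\binom{n_i+1}2g_i^2/d'\le2\|w\|_2^2/d$. ∎

The next lemma is classical.

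**Lemma 8.3 (Extrapolation).** *Let $x_0<x_-<x_+$, $\kappa=\frac{x_+-x_0}{x_--x_0}$ and $T=T_L(\frac{\kappa+1}{\kappa-1})$. There are nonnegative measures $\sigma_\pm$ on $[x_-,x_+]$, with masses $(T\pm1)/2$, such that $q(x_0)=\int q\,d(\sigma_+-\sigma_-)$ for every polynomial $q$ of degree at most $L$. Moreover,*
$$
(T-1)/2=\sinh^2\big(L\operatorname{artanh}\kappa^{-1/2}\big).
$$

**Proof.** For $L=0$, take $\sigma_+=\delta_{x_-}$ and $\sigma_-=0$. Otherwise, interpolate at the $L+1$ extremal points of $T_L$, transported to $[x_-,x_+]$. Let $\sigma_\pm$ be the positive and negative parts of the Lagrange weights at $x_0$.

The weights sum to one. They alternate in sign, as do the extremal values of $T_L$, so their absolute values sum to $T$. The last identity follows from $\frac{\kappa+1}{\kappa-1}=\cosh(2\operatorname{artanh}\kappa^{-1/2})$. ∎

**Proof of Theorem 5.1.** Fix an integer $Q\ge9/\eta$ and put $K=Qk$. Below, $c_1$ is sufficiently small and $C\ge2Q$ is sufficiently large, each depending only on $Q$.

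**Step 1: Choosing the weights.** Put $\Lambda=k\sqrt d/\log^2(2k)$. If $\sum_in_i^2\le\Lambda^2$, take $w_i=n_i$. Otherwise take $w_i=\min\{n_i,\tau\}$, with $\tau>0$ chosen so that $\|w\|_2=\Lambda$.

In the second case, let $m=\#\{i:n_i\ge\tau\}$. Then $\Lambda^2\le\tau\|w\|_1$ and $m\tau\le\|w\|_1$, so $\Lambda\sqrt m\le\|w\|_1$. Also $\sum_{i>m}n_i\le\|w\|_1$. In both cases, therefore,
$$
\|w\|_2\le\Lambda,\qquad\|w\|_1\ge N\psi_k/2,\qquad\|w\|_1/\|w\|_\infty\ge N/n_1\ge Ck . \tag{9}
$$
The last bound uses $w_i/w_1\ge n_i/n_1$.

**Step 2: Constructing two spectra.** Put $b=c_1/k$ and $L=\lceil\log_2(QK)\rceil$. Apply Lemma 8.3 with
$$
x_0=b,\qquad x_-=Q^2b,\qquad x_+=\bar a=Q^4L^2b .
$$
Here $\kappa\ge Q^2L^2$. By convexity of $\operatorname{artanh}$ on $[0,1)$, the mass of $\sigma_-$ is at most
$$
\sinh^2\big(\operatorname{artanh}(1/Q)\big)=\frac1{Q^2-1}\le\frac2{Q^2}.
$$
The mass of $\sigma_+$ is thus at most $2$.

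Consider the measures $\delta_b+(b/x)\sigma_-(dx)$ and $(b/x)\sigma_+(dx)$. Taking $q(x)=x^{\ell-1}$ in Lemma 8.3 shows that their moments of orders $1,\dots,L$ agree. Divide both by the mass of the first, which is at least one. Call the first result $\mu_1$. Complete the second to a probability measure $\mu_0$ by adding an atom at zero. Then
$$
\mu_1([b,\bar a])=1,\qquad\mu_0((0,\bar a])\le\frac2{Q^2},\qquad\int x\,d\mu_0=\int x\,d\mu_1\le b\Big(1+\frac2{Q^2}\Big).
$$

**Step 3: Checking the hypotheses.** Take $c_1\le1/(2Q^2)$. Under $\mu_0$, Markov's inequality gives
$$
\mathbb P(\operatorname{rank}D>k)\le2/Q,\qquad\mathbb P(S>1)\le2Kb\le1/Q .
$$
So the sampled law lies in $H_0$ with probability at least $1-3/Q$.

Under $\mu_1$, the variable $S-Kb$ is nonnegative with mean at most $2Kb/Q^2$. Hence $S\le(1+1/Q)Kb\le1$ with probability at least $1-2/Q$. By (9), the event of Lemma 8.1 with $\epsilon=1/Q$ has probability at least $1-1/Q$. On both events,
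$$
\mathcal E_k\ge\Big(1-\frac1Q\Big)^2Kb\,\frac{\|w\|_1}N\ge\max\Big\{\frac{c_1\psi_k}2,\ \Big(1-\frac3Q\Big)\operatorname{tr}D\Big\}.
$$
So with $c=c_1/2$, the sampled law lies in $H_1$ with probability at least $1-3/Q$.

**Step 4: Bounding the total variation.** By (9) and $\log^2(2k)\le2k$, we have $\rho\ge\log^2(2k)/(8k)$. Also $\bar a\le c_1C_Q\log^2(2k)/k$ for some $C_Q$ depending only on $Q$. For small $c_1$, it follows that $\bar a\le\rho/2$ and that the common mean is at most $1/(2K)$. Lemma 8.2 gives
$$
\operatorname{TV}(P_{\mu_0},P_{\mu_1})\le K2^{-L-1}+Qk\exp\Big(-\frac{k}{2Qc_1^2C_Q^2\log^4(2k)}\Big)\le\frac2Q .
$$
The last inequality holds for all $k\ge1$ once $c_1$ is small, because $k/\log^5(2k)$ is bounded away from zero. Combining this with Step 3, the two error probabilities of any test sum to at least $1-8/Q$. ∎

**Proof of Corollary 5.1.** For large $k$ we have $k\Delta\ge\log^2(2k)$. Thus $\psi_k=1$, Step 1 gives $w_i=n_i$, and $\rho=\frac14\min\{1,\Delta\}$.

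Repeat the proof with a fixed $L$ such that $(L+1)\min\{\chi,1\}>1$. Now $\bar a=O(1/k)$ and $\bar a/\rho=O(k^{-\min\{\chi,1\}})$, so (7) tends to zero. Under $\mu_0$, every nonzero $a_r$ lies in $[Q^2c_1/k,\,Q^4L^2c_1/k]$. Lemma 8.1 transfers this to the eigenvalues of $D$, up to factors $1\pm1/Q$, at an additional cost of $1/Q$ in probability. ∎

**Proof of the lower bound in Theorem 6.1.** Let $L=\lfloor1/\chi\rfloor$, $K=k$ and $w_i=n_i$. For small $\epsilon>0$, apply Lemma 8.3 with
$$
x_0=0,\qquad x_-=\frac1{(1-\epsilon)\kappa k},\qquad x_+=\bar a=\frac1{(1+\epsilon)k}.
$$
Write $T'$ for the resulting Chebyshev value. The probability measures
$$
\mu_1=\frac{2\sigma_+}{T'+1},\qquad\mu_0=\frac{2(\delta_0+\sigma_-)}{T'+1}
$$
have equal moments up to order $L$, and $K\bar a\le1$.

If $\chi<1$, Lemma 8.2 bounds the total variation by $O(k^{1-(L+1)\chi})=o(1)$. If $\chi>1$, its last claim gives the bound $1/\Delta+16/k=o(1)$.

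Since $M/k\to\infty$, Lemma 8.1 shows that both priors produce a law in $\mathcal W_\kappa\cap\mathcal G$ with probability $1-o(1)$. The ratio $\operatorname{rank}(D)/k$ converges in probability to $1$ under $\mu_1$, and to $1-2/(T'+1)$ under $\mu_0$.

We may restrict to estimators with values in $[0,k]$. By the triangle inequality, the two normalized Bayes risks of any such estimator sum to at least $2/(T'+1)-o(1)$. Hence $\liminf\mathcal R_k\ge1/(T'+1)$. Letting $\epsilon\to0$ completes the proof. ∎

## 9 Conclusion and Future Directions

The two terms in the rate of Niu et al. have different scope. The parameter count is a cost of locating the subspace. The many-client penalty is also a cost of knowing that the subspace exists, and for that purpose it can be reduced by a factor of order $\log^2k$ and no more.

Three questions remain. Our lower bounds standardize the responses, so they do not cover a noise variance that is known exactly. Theorem 6.1 does not give the limit on the lines where $1/\chi$ is a positive integer. Finally, it would be useful to know the optimal rate for estimating $\mathcal E_k$ itself.

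## Appendix A: Proofs of the Lemmas in Section 7

**Proof of Lemma 7.1.** Write $Z=(A+E)(A+F)^\top$, where the $i$-th columns of $A$, $A+E$ and $A+F$ are $\sqrt{n_i/N}$ times $c_i$, $\bar z_i$ and $\tilde z_i$, respectively. Then $D=AA^\top$. The $2M$ columns of $E$ and $F$ are independent and centered. Since $\lfloor n_i/2\rfloor\ge n_i/3$, their covariances are at most $s^2I$, where $s^2=3\nu/N$.

Set
$$
H=\begin{pmatrix}\zeta I_d&A\\A^\top&\zeta I_M\end{pmatrix},\qquad W=\begin{pmatrix}0&E\\F^\top&0\end{pmatrix},\qquad G=H^{-1}.
$$
The matrix $H$ is normal, so $\|G\|\le1/h$. Taking Schur complements gives
$$
R=\frac{\det(H+W)}{\det H}=\det(I+GW).
$$

Each noise vector occupies a single row or column of $H+W$, so $R$ is affine in each of them separately. Consequently $\mathbb ER=1$, and $\mathbb E|R|^2$ depends on the noise vectors only through their covariances.

Add an independent centered Gaussian vector to each noise vector to raise its covariance to $s^2I$. The original $R$ is the conditional expectation of the new one. By Jensen's inequality, $\mathbb E|R|^2$ does not decrease. We may therefore assume that all entries of $E$ and $F$ are i.i.d. $N(0,s^2)$.

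Expanding in principal minors and applying Cauchy–Binet,
$$
R=\sum_{|\mathcal I|=|\mathcal J|}\det G_{\mathcal I,\mathcal J}\,\det W_{\mathcal J,\mathcal I}.
$$
Each monomial of $\det W_{\mathcal J,\mathcal I}$ is a product of distinct independent centered entries, and it determines $(\mathcal I,\mathcal J)$. Distinct minors of $W$ are therefore orthogonal.

Say that an index set has type $(p,q)$ if it contains $p$ of the first $d$ indices and $q$ of the last $M$. If $\mathcal J$ has type $(p,q)$, then $\det W_{\mathcal J,\mathcal I}$ vanishes unless $\mathcal I$ has type $(q,p)$. In that case its second moment is $p!\,q!\,s^{2(p+q)}$. Let $\Sigma_{pq}$ be the sum of $|\det G_{\mathcal I,\mathcal J}|^2$ over such pairs.

For fixed $\mathcal I$, Cauchy–Binet gives
$$
\sum_{\mathcal J}|\det G_{\mathcal I,\mathcal J}|^2=\det\big((GG^*)_{\mathcal I,\mathcal I}\big)\le h^{-2(p+q)}.
$$
The same bound holds with $\mathcal J$ fixed and $\mathcal I$ summed. Hence
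$$
\Sigma_{pq}\le h^{-2(p+q)}\,\frac{\min\{d^qM^p,\ d^pM^q\}}{p!\,q!}\le\frac{(\sqrt{Md}/h^2)^{p+q}}{p!\,q!}.
$$
Put $x=s^2\sqrt{Md}/h^2=3\nu\Delta/h^2\le1/4$. Then
$$
\mathbb E|R-1|^2=\mathbb E|R|^2-1\le\sum_{p,q\ge0}x^{p+q}-1=(1-x)^{-2}-1\le4x .\qquad∎
$$

**Proof of Lemma 7.2.** Since $T_L(1)=1$ and $T_L'(1)=L^2$, the function $p_L$ is a polynomial of degree $L$ with $p_L(0)=0$.

Write $\lambda/t=\tan^2\phi$ with $0\le\phi<\pi/2$. Then $\lambda/(\lambda+t)=\sin^2\phi$, and for $\phi>0$,
$$
1-p_L(\sin^2\phi)=\frac{\sin^2(L\phi)}{L^2\tan^2\phi}\ge0 .
$$
For all real $x$, we have $\sin^2x\le x^2/(1+x^2/3)$. For $0<|x|<\pi$ this follows from the expansion $\csc^2x=x^{-2}+\frac13+\cdots$, whose coefficients are positive. For $|x|\ge\pi$ the right side exceeds one. That right side increases with $|x|$, and $\phi\le\tan\phi$, so
$$
1-p_L(\sin^2\phi)\le\frac1{1+L^2\lambda/(3t)}.
$$
This proves the two-sided bound. In particular, $0\le p_L\le1$ on $[0,1]$.

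Bernstein's growth lemma states that a polynomial of degree $L$ bounded by one on $[-1,1]$ has modulus at most $\max_\pm|z\pm\sqrt{z^2-1}|^L$ at every $z\in\mathbb C$. With $z=2u-1$, it gives $|p_L(u)|\le(17+\sqrt{290})^L\le35^L$ on the circle $|u|=8$. Cauchy's estimate yields $|p_{L,\ell}|\le35^L8^{-\ell}$. Therefore $\sum_{\ell\ge1}|p_{L,\ell}|4^\ell\le35^L$. ∎
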